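# Local descent from Barvinok's point in Distance Geometry: an error bound independent of the number of vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barvinok's naive algorithm rounds the semidefinite relaxation of a distance geometry instance on $n$ vertices to a realization in $\mathbb R^K$. Its largest distance error can grow like $\sqrt{\ln n}$. We show that local descent on a suitable objective, the largest eigenvalue of a matrix of edge penalties, removes the dependence on $n$. If the graph has maximum degree $\Delta$ and the relaxation has a solution with diagonal entries at most $R^2$, then every second-order critical point has error at most $6R\sqrt{\ln(9\Delta)/K}$. If that solution is positive definite, gradient descent from Barvinok's point converges to such a point with probability at least $0.9$. A randomized variant attains the bound in polynomially many expected iterations without assuming definiteness. The bound is optimal up to a constant for large $\Delta$ and $\ln\Delta\le K\le\Delta^{1/5}$. It yields a local Johnson–Lindenstrauss lemma: inner products of unit vectors can be preserved within $\varepsilon$ along the edges of any graph in dimension $O(\varepsilon^{-2}\ln 2\Delta)$.

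*Keywords:* distance geometry, gradient descent, dimension reduction, semidefinite programming

## 1. Introduction

This paper concerns the following problem.

**Interval Distance Geometry Problem (iDGP).** The input consists of an integer $K\ge1$, a simple graph $G=(V,E)$, and a bounded interval $[L_{uv},U_{uv}]\subset\mathbb R_+$ for each edge. The task is to find $x:V\to\mathbb R^K$ with
$$\forall uv\in E\qquad L_{uv}\le\|x_u-x_v\|\le U_{uv}.\tag{1}$$

The DGP is the case $L=U$. We write $n=|V|$, and $\Delta\ge1$ for the maximum degree. Any $x\in\mathbb R^{n\times K}$ is called a realization, and its *largest distance error* is
$$\mathrm{LDE}(x)=\max_{uv\in E}\ \mathrm{dist}\big(\|x_u-x_v\|,\,[L_{uv},U_{uv}]\big).$$

Barvinok's naive algorithm [2] multiplies a factor of a solution $X^*$ of the Semidefinite Programming (SDP) relaxation by a Gaussian vector. Liberti and Vu [1] extended it to $n\times K$ realizations. They proved that its output $x'$ is likely to lie within $O(\sqrt{\|X^*\|_2\ln n})$ of each constraint set, and they used $x'$ to start a local solver. Their paper closes with a question raised by its referee: can gradient descent from $x'$ be given a guarantee under natural conditions?

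We give such a guarantee, with sparsity of $G$ as the condition. The descent runs on a new objective, which we call the *spectral stress*. Let $R>0$ satisfy $X^*_{vv}\le R^2$ for all $v$; the largest diagonal entry is never more than $\|X^*\|_2$. Our contributions are as follows.

(i) Every second-order critical point $x$ of the spectral stress satisfies
$$\mathrm{LDE}(x)\le 6R\sqrt{\frac{\ln(9\Delta)}{K}}.\tag{2}$$
This needs no genericity, no rigidity and no lower bound on the interval widths. It is optimal up to a constant for large $\Delta$ and $\ln\Delta\le K\le\Delta^{1/5}$.

(ii) If $X^*$ is positive definite, gradient descent from $x'$ converges to such a point with probability at least $0.9$. For any $X^*$, a descent which also tries fresh outputs of the naive algorithm as search directions attains (2) in polynomially many expected iterations.

(iii) The radius can be eliminated too. If all edges of the SDP solution have length at most $D$, the error can be brought down to $4D(\ln(9\Delta)/K)^{1/3}$.

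The closest earlier work is on dimension reduction. The Johnson–Lindenstrauss argument [3] gives $\mathrm{LDE}(x')=O(R\sqrt{\ln n/K})$; see [4] for general SDPs and [5, 6] for lower bounds. Local versions are known for pairs that are near each other in the metric, such as nearest neighbours or a single scale of a doubling set [7, 8, 9]. Their proofs use random partitions of the space to create independence. In our setting the graph need not be related to the geometry. The rows of $x'$ can be arbitrarily correlated, so the Lovász local lemma does not apply. We know of no published result giving (2), even as an existence statement. The error has to be additive, since the analogous statement for relative errors is false (see [10] and Sect. 5).

Other earlier work concerns optimization landscapes. For generic costs, and under regularity assumptions, factorized SDPs with $m$ constraints have no spurious second-order critical points from rank about $\sqrt{2m}$ onwards [11, 12]. For the squared stress of a complete graph with exact data, a few extra dimensions suffice [13, 14, 15]. Johnson–Lindenstrauss embeddings, in dimension logarithmic in $n$, are obtained by optimization in [16].

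We borrow two ideas. Testing a Hessian against a Gaussian image of an SDP solution comes from [17]. The cancellation in Prop. 3 was suggested by the forward–backward martingale decomposition of reversible Markov chains, due to Lyons and Zheng and used in metric geometry in [18].

Sect. 2 describes the algorithms and Sect. 3 analyses them. Sect. 4 draws consequences, including exact solutions of interval instances. Sect. 5 proves the lower bound.

## 2. The naive algorithm and a descent phase

The SDP relaxation of (1) is
$$\forall uv\in E\quad L_{uv}^2\le X_{uu}+X_{vv}-2X_{uv}\le U_{uv}^2,\qquad X\succeq0.\tag{3}$$
It is feasible exactly when (1) can be satisfied in some dimension, and we assume this throughout. The naive algorithm [1, 2] has three steps:

1. find a solution $X^*$ of (3) and write $X^*=TT^\top$;
2. draw $y\in\mathbb R^{n\times K}$ with independent $N(0,1/K)$ entries;
3. return $x'=Ty$.

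We write $d_{uv}^2=X^*_{uu}+X^*_{vv}-2X^*_{uv}$, so that $d_{uv}\le 2R$. The letter $g$ always denotes a random matrix distributed like $x'$. Thus $g_u-g_v\sim N(0,d_{uv}^2I_K/K)$.

Sampling alone does not give (2) efficiently. Take a perfect matching with all lengths $\sqrt2$, and $X^*=I$. The edge errors of $x'$ are independent and unbounded. For fixed $K$, the probability that they all stay below a given constant is exponentially small in $n$.

We make two normalizations. First, we replace $U_{uv}$ by $\min(U_{uv},2R)$. This keeps $X^*$ feasible and cannot decrease the LDE. Second, we put
$$\kappa=\ln(9\Delta)>2$$
and choose the unit of length so that
$$4R^2=\kappa K.\tag{4}$$
In this unit, (2) reads $\mathrm{LDE}(x)\le3\kappa$.

**Definition 1.** For $z\in\mathbb R^K$ and $uv\in E$, let
$$\ell(z)=\sqrt{1+\|z\|^2},\qquad \varphi_{uv}(z)=e^{\ell(z)-U_{uv}}+e^{L_{uv}-\ell(z)}.$$
Let $W(x)$ be the symmetric $n\times n$ matrix with entries $\varphi_{uv}(x_u-x_v)$ on the edges and zeros elsewhere. The *spectral stress* $F(x)$ is the largest eigenvalue of
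$$M(x)=W(x)+\tfrac1n\mathbf 1\mathbf 1^\top .$$

The sum of the penalties can exceed the largest one by a factor $|E|$. The largest eigenvalue of $W$ exceeds it by a factor of at most $\Delta$, and this is the source of our gain. The rank one term serves to keep the eigenvalue simple and well separated.

The target value for the descent is
$$F^*=3\Delta e^{\kappa+\sqrt\kappa}.$$
We study two methods, both started at $x'$, with step sizes $\eta,\sigma>0$.

* *Gradient descent* replaces $x$ by $x-\eta\nabla F(x)$.
* *Resampled descent* draws a fresh $g$ and moves to whichever of $x$, $\ x-\eta\nabla F(x)$, $\ x+\sigma g$, $\ x-\sigma g$ has the smallest value of $F$. It stops once $F(x)\le F^*$.

## 3. Analysis of the descent phase

### 3.1. The second derivative of the spectral stress

When the argument of $\varphi_{uv}$ or of its derivatives is omitted, it is $x_u-x_v$. Sums over $uv\in E$ count each edge once, with a fixed orientation.

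**Lemma 2.** *The function $F$ is real analytic. For each $x$, the eigenvalue $F=F(x)$ of $M=M(x)$ is simple and has a positive unit eigenvector $\psi$. Moreover:*

*(a) $\psi_v\ge1/(nF)$ for all $v$.*

*(b) If $\xi\perp\psi$ and $f_v=\xi_v/\psi_v$, then*
$$\xi^\top(FI-M)\xi\ \ge\ \sum_{uv\in E}\psi_u\psi_v\varphi_{uv}\,(f_u-f_v)^2+\frac{\|\xi\|^2}{n}.$$
*In particular, all other eigenvalues are at most $F-1/n$.*

*(c) $\varphi_{uv}\le F$ for every edge, and $\mathrm{LDE}(x)\le1+\ln F$. Hence $F(x)\le F^*$ implies (2).*

*Proof.* All entries of $M$ are positive and analytic in $x$. The first assertions follow from the Perron–Frobenius theorem and the analyticity of simple eigenvalues.

(a) We have $F\psi_v=(M\psi)_v\ge\frac1n\sum_u\psi_u\ge\frac1n$.

(b) From $M\psi=F\psi$ we obtain
$$\xi^\top(FI-M)\xi=\sum_{u<v}M_{uv}\psi_u\psi_v(f_u-f_v)^2 .$$
The matrix $W$ contributes the sum over $E$. Since $\psi_v\le1$ and $\sum_v\psi_v^2f_v=0$, the rank one term contributes at least
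$$\frac1n\sum_{u<v}\psi_u^2\psi_v^2(f_u-f_v)^2=\frac1n\sum_v\psi_v^2f_v^2=\frac{\|\xi\|^2}n .$$

(c) The Rayleigh quotients of $\mathbf 1$ and of the indicator vector of $\{u,v\}$ give $F\ge1$ and $F\ge\varphi_{uv}$. So $\ell-U_{uv}$ and $L_{uv}-\ell$ are at most $\ln F$. Since $\|z\|\le\ell(z)\le\|z\|+1$, we get $\mathrm{LDE}(x)\le1+\ln F$. Finally,
$$1+\ln F^*=\ln(3e\Delta)+\kappa+\sqrt\kappa\le3\kappa.\qquad\square$$

The second derivative of an eigenvalue involves the inverse of the spectral gap, so a direct estimate would bring $n$ back. The next result shows that this loss disappears at critical points. We write $\nabla_vF\in\mathbb R^K$ for the gradient with respect to $x_v$.

**Proposition 3.** *For all $x,h\in\mathbb R^{n\times K}$,*
$$\nabla^2F[h,h]\le2\sum_{uv\in E}\psi_u\psi_v\left(\nabla^2\varphi_{uv}[h_u-h_v,h_u-h_v]+\frac{\langle\nabla\varphi_{uv},h_u+h_v\rangle^2}{\varphi_{uv}}\right)+2n^3F^2\sum_{v\in V}\langle\nabla_vF,h_v\rangle^2 .$$

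*Proof.* Let $M'$ and $M''$ be the derivatives of $t\mapsto M(x+th)$ at $t=0$. The perturbation formulae for a simple largest eigenvalue give
$$\langle\nabla F,k\rangle=2\sum_{uv\in E}\psi_u\psi_v\langle\nabla\varphi_{uv},k_u-k_v\rangle\qquad\text{for all }k\in\mathbb R^{n\times K},\tag{5}$$
$$\nabla^2F[h,h]=\psi^\top M''\psi+2\max_{\xi\perp\psi}\Big(2\xi^\top M'\psi-\xi^\top(FI-M)\xi\Big).\tag{6}$$
The maximum in (6) is the variational form of the usual term $\psi^\top M'(FI-M)^{+}M'\psi$, where $^+$ denotes the pseudoinverse. The term $\psi^\top M''\psi$ accounts for the Hessians $\nabla^2\varphi_{uv}$ in the statement. It remains to bound the maximum.

Fix $\xi\perp\psi$ and put $f_v=\xi_v/\psi_v$. Then
$$\xi^\top M'\psi=\sum_{uv\in E}\psi_u\psi_v(f_u+f_v)\langle\nabla\varphi_{uv},h_u-h_v\rangle .$$
Apply (5) to $k_v=f_vh_v$, and use the identity
$$2(f_uh_u-f_vh_v)=(f_u+f_v)(h_u-h_v)+(f_u-f_v)(h_u+h_v).$$
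With $b_{uv}=\langle\nabla\varphi_{uv},h_u+h_v\rangle$ and $c_v=\langle\nabla_vF,h_v\rangle/\psi_v$, we obtain
$$\xi^\top M'\psi=\sum_{v}\xi_vc_v-\sum_{uv\in E}\psi_u\psi_v(f_u-f_v)\,b_{uv}.$$
Only differences of $f$ along edges appear in the last sum, and these are controlled by Lemma 2(b). Hence
$$\begin{aligned}2\xi^\top M'\psi-\xi^\top(FI-M)\xi&\le\sum_{uv\in E}\psi_u\psi_v\Big(-2(f_u-f_v)b_{uv}-\varphi_{uv}\,(f_u-f_v)^2\Big)+\sum_v\Big(2\xi_vc_v-\frac{\xi_v^2}n\Big)\\&\le\sum_{uv\in E}\psi_u\psi_v\frac{b_{uv}^2}{\varphi_{uv}}+n\sum_vc_v^2,\end{aligned}$$
where we maximized each summand separately. By Lemma 2(a), $c_v^2\le n^2F^2\langle\nabla_vF,h_v\rangle^2$. Substituting into (6) finishes the proof. $\square$

### 3.2. Second-order critical points

We now take the direction $h$ to be an output $g$ of the naive algorithm, and consider one edge at a time.

**Lemma 4.** *Let $uv\in E$ and $z\in\mathbb R^K$, and evaluate $\varphi=\varphi_{uv}$ and its derivatives at $z$. Then*
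$$\mathbb E\left(\nabla^2\varphi[g_u-g_v,g_u-g_v]+\frac{\langle\nabla\varphi,g_u+g_v\rangle^2}{\varphi}\right)-\langle\nabla\varphi,z\rangle\ \le\ 2e^{\kappa+\sqrt\kappa}-\varphi .\tag{7}$$

*Proof.* Drop the subscript $uv$, and put
$$\ell=\ell(z),\qquad \theta=\|z\|^2/\ell^2\in[0,1],\qquad A=e^{\ell-U},\qquad B=e^{L-\ell}.$$
Then $\varphi=A+B$, $\ \nabla\varphi=(A-B)z/\ell$, and
$$\nabla^2\varphi[k,k]=(A+B)\frac{\langle z,k\rangle^2}{\ell^2}+\frac{A-B}{\ell}\Big(\|k\|^2-\frac{\langle z,k\rangle^2}{\ell^2}\Big).$$
The vectors $g_u-g_v$ and $g_u+g_v$ are centred isotropic Gaussians. Their mean squared norms are $d^2$ and $s^2=X^*_{uu}+X^*_{vv}+2X^*_{uv}$, and $d^2+s^2\le4R^2=\kappa K$.

Define $\delta>0$ and $q$ by
$$\delta^2=1+d^2(1-\theta/K),\qquad q=\frac{\ell^2-\delta^2}{\ell}.$$
We have $(A-B)^2/\varphi\le\varphi$ and $\langle\nabla\varphi,z\rangle=(A-B)(\ell^2-1)/\ell$. So the left side of (7) is at most
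$$\varphi\,\frac{\theta(d^2+s^2)}K-(A-B)q\ \le\ -\varphi+A(\kappa+1-q)+B(\kappa+1+q).$$
We show that each of the last two terms is at most $e^{\kappa+\sqrt\kappa}$.

Since $d\le\sqrt{\kappa K}$, we have
$$L-\sqrt\kappa\le d-d/K\le\delta\le d+1\le U+\sqrt\kappa .$$
With $t=\ell-\delta$, it follows that $A\le e^{\sqrt\kappa+t}$ and $B\le e^{\sqrt\kappa-t}$. It therefore suffices to prove
$$e^{t}(\kappa+1-q)\le e^\kappa\qquad\text{and}\qquad e^{-t}(\kappa+1+q)\le e^\kappa .$$
Note that $q=2t-t^2/\ell$.

* If $t\ge0$, then $q\ge t$ because $t\le\ell$. So $e^t(\kappa+1-q)\le e^t(1+\kappa-t)\le e^\kappa$.
* If $t<0$, then $-q\le2|t|+t^2$ because $\ell\ge1$. So $e^t(\kappa+1-q)\le e^{-|t|}\big(\kappa+(1+|t|)^2\big)\le\kappa+2\le e^\kappa$.
* For every $t$ we have $q\le2t$. So $e^{-t}(\kappa+1+q)\le2e^{-t}\big(1+\tfrac{\kappa-1}2+t\big)\le2e^{(\kappa-1)/2}\le e^\kappa$. $\square$

**Proposition 5.** *If $F(x)\ge F^*$, then at $x$*
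$$\mathbb E\,\nabla^2F[g,g]\ \le\ -1+\langle\nabla F,x\rangle+\tfrac12\kappa n^3F^2\|\nabla F\|^2 .$$

*Proof.* Put $h=g$ in Prop. 3 and take expectations. By (4),
$$\mathbb E\langle\nabla_vF,g_v\rangle^2=\frac{X^*_{vv}}K\|\nabla_vF\|^2\le\frac\kappa4\|\nabla_vF\|^2 ,$$
which gives the last term. By Lemma 4, and by (5) with $k=x$, the sum over the edges contributes at most
$$\langle\nabla F,x\rangle+2\sum_{uv\in E}\psi_u\psi_v\big(2e^{\kappa+\sqrt\kappa}-\varphi_{uv}\big).$$
Now
$$2\sum_{uv\in E}\psi_u\psi_v\le\sum_v\deg(v)\,\psi_v^2\le\Delta,\qquad 2\sum_{uv\in E}\psi_u\psi_v\varphi_{uv}=F-\frac{(\mathbf 1^\top\psi)^2}n\ge F-1 .$$
The claim follows, since $2\Delta e^{\kappa+\sqrt\kappa}+1-F\le1-\Delta e^{\kappa+\sqrt\kappa}\le-1$. $\square$

A point $x$ is *second-order critical* if $\nabla F(x)=0$ and $\nabla^2F(x)\succeq0$.

**Theorem 6.** *Suppose that $G$ has maximum degree $\Delta$ and that (3) has a solution with diagonal entries at most $R^2$. For every $K\ge1$, the spectral stress attains its minimum on $\mathbb R^{n\times K}$, and each of its second-order critical points satisfies*
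$$\mathrm{LDE}(x)\le6R\sqrt{\ln(9\Delta)/K}.$$

*Proof.* Translating a connected component of $G$ does not change $F$. By Lemma 2(c), edge lengths are bounded on each sublevel set. So sublevel sets are compact modulo these translations, and the minimum is attained.

If a second-order critical point had $F(x)\ge F^*$, then Prop. 5 would give $0\le-1$. Hence $F(x)<F^*$, and Lemma 2(c) applies. $\square$

### 3.3. Convergence from Barvinok's point

The naive algorithm has supplied the directions of negative curvature. It also supplies a starting point in a region where $F$ is well conditioned. Let
$$N=150n^3,\qquad S=\{x\mid F(x)\le N\}.$$

**Lemma 7.** *With probability at least $0.9$, we have $x'\in S$.*

*Proof.* Fix an edge and drop its subscript. The length $r=\|x'_u-x'_v\|$ is a $(d/\sqrt K)$-Lipschitz function of a standard Gaussian vector, and $d^2/K\le\kappa$. Gaussian concentration gives
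$$\mathbb Ee^{\pm(r-\mathbb Er)}\le e^{\kappa/2},\qquad \mathrm{Var}\,r\le d^2/K .$$
Since $\mathbb Er^2=d^2$, we get $d-\sqrt\kappa\le\mathbb Er\le d$. Therefore
$$\mathbb E\varphi\le e^{1+\kappa/2}+e^{\sqrt\kappa+\kappa/2}\le2e^{\kappa+1/2}\le30\Delta .$$
The largest eigenvalue of $M$ is at most its largest row sum. Hence $\mathbb EF(x')\le1+30|E|\Delta\le15n^3$, and Markov's inequality concludes the proof. $\square$

**Theorem 8.** *Under the hypotheses of Thm. 6 and the normalizations of Sect. 2, there is a universal polynomial $P=P(n,K)$ for which the step sizes $\eta=1/(2P)$ and $\sigma=1/(8P^2)$ have the following properties.*

*(a) From almost every point of $S$, gradient descent converges to a point satisfying (2). If $X^*$ is positive definite, this happens from $x'$ with probability at least $0.9$.*

*(b) From every point of $S$, resampled descent stops after at most $512P^4N$ iterations in expectation, at a point satisfying (2).*

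*Proof.* We choose $P\ge1$ to bound the following four quantities.

1. *The norms of the first three derivatives of $F$ within distance $1$ of $S$.* In that region $\varphi_{uv}\le e^2N$. The first three derivatives of $\ell$ are bounded by an absolute constant, so those of $M$ have norm $O(nN)$. The first three derivatives of a simple eigenvalue are sums of boundedly many products of these with at most two factors $(FI-M)^+$. By Lemma 2(b), each such factor has norm at most $n$.
2. *The number $n^{3/2}(2R+\ln N)$.* For $x\in S$, all edge lengths are at most $2R+\ln N$. So this number bounds $\|x\|$ once each component is translated to have a vertex at the origin. Since $\nabla F$ is orthogonal to these translations, $|\langle\nabla F,x\rangle|\le P\|\nabla F\|$ on $S$.
3. *The number $\kappa n^3N^2/2$.*
4. *The moment $\mathbb E\|g\|^3=O\big((nR^2)^{3/2}\big)$.*

By (4), all four are polynomially bounded in $n$ and $K$.

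Write $\gamma(x)=x-\eta\nabla F(x)$. For $x\in S$ this step has length less than $1$, so Taylor's formula gives
$$F(\gamma(x))\le F(x)-\tfrac\eta2\|\nabla F(x)\|^2 .\tag{8}$$
Thus both methods remain in $S$.

(a) Gradient descent preserves the centroid of each component, so its iterates are bounded. For an analytic function, a bounded sequence of gradient steps satisfying (8) converges [19]. Its limit is a critical point.

To exclude saddles we follow [20]. The Jacobian $I-\eta\nabla^2F$ of $\gamma$ is invertible on $S$. At a critical point which is not second-order critical, it has an eigenvalue greater than $1$. By the centre-stable manifold theorem [21, Thm. III.7], such a point has a neighbourhood in which only a null set of points have their whole forward orbit. Countably many of these neighbourhoods cover all such critical points in $S$. Since $\gamma$ is a local diffeomorphism on $S$, preimages in $S$ of null sets are null. So for almost every starting point the limit is second-order critical, and Thm. 6 applies.

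If $X^*\succ0$, then $x'$ has a density, and Lemma 7 gives the second assertion.

(b) Let $x\in S$ with $F(x)>F^*$, and let $x^+$ be the next iterate. If $\|\nabla F(x)\|\ge1/(4P)$, then (8) shows that $F$ decreases by at least $1/(64P^3)$.

Otherwise, Prop. 5 gives
$$\mathbb E\,\nabla^2F[g,g]\le-1+\tfrac14+\tfrac1{16}\le-\tfrac12 .$$
For every $g$,
$$F(x^+)-F(x)\le\tfrac12\sigma^2\,\nabla^2F[g,g]+P\sigma^3\|g\|^3 .$$
When $\sigma\|g\|\le1$, this follows by averaging the Taylor expansions of $F(x\pm\sigma g)$. When $\sigma\|g\|>1$, the right side is nonnegative and the left side is not positive. Taking expectations,
$$\mathbb EF(x^+)-F(x)\le-\frac{\sigma^2}4+P^2\sigma^3=-\frac1{512P^4}.$$

So every iteration lowers $F$ by at least $1/(512P^4)$ in conditional expectation. Since $0\le F\le N$, summing over the iterations bounds their expected number by $512P^4N$. At termination, Lemma 2(c) gives (2). $\square$

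By Lemma 7, a starting point for (b) costs at most $10/9$ samples on average. Each iteration needs a bounded number of eigenvalue computations on $n\times n$ matrices. We count iterations in exact real arithmetic.

To use (a) with a singular $X^*$, replace it by $X^*+t^2I$ for a small $t>0$. This matrix is feasible once each $U_{uv}$ is increased by $\sqrt2\,t$, so the error bound changes by an arbitrarily small amount.

### 3.4. Removing the dependence on $R$

In molecules and sensor networks the edges are short, while the radius grows with $n$. We handle this by first wrapping the SDP solution onto a sphere with the Gaussian kernel, a device also used in [8, 9].

**Theorem 9.** *Suppose that $G$ has maximum degree $\Delta$ and that (3) has a solution with $d_{uv}\le D$ on all edges, where $D>0$. For every $K\ge1$ there is $x\in\mathbb R^{n\times K}$ with*
$$\mathrm{LDE}(x)\le4D\left(\frac{\ln(9\Delta)}K\right)^{1/3}.$$
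*Resampled descent, applied to a modified instance, finds such an $x$ in polynomially many expected iterations.*

*Proof.* Let $p_v$ be the rows of $T$, and put
$$R=\tfrac12D(K/\kappa)^{1/6},\qquad \tilde X_{uv}=R^2\exp\Big(-\frac{\|p_u-p_v\|^2}{2R^2}\Big).$$
The Gaussian kernel is positive semidefinite, so $\tilde X\succeq0$. Its diagonal entries equal $R^2$.

An edge of length $d$ in $X^*$ has length $\tilde d$ in $\tilde X$, where
$$d^2-\frac{d^4}{4R^2}\le\tilde d^{\,2}=2R^2\big(1-e^{-d^2/(2R^2)}\big)\le d^2 .$$
Hence $d-\tau\le\tilde d\le d$, with $\tau=D^3/(4R^2)=D(\kappa/K)^{1/3}$.

Thus $\tilde X$ solves the relaxation of the instance with lower bounds $\max(0,L_{uv}-\tau)$. Apply Thms. 6 and 8 to that instance. The error for the original instance is at most
$$\tau+6R\sqrt{\kappa/K}=4D(\kappa/K)^{1/3}.\qquad\square$$

## 4. The iDGP case and other consequences

When the intervals leave some room, descent solves (1) exactly, in a dimension which does not depend on $n$.

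**Corollary 10.** *Suppose that (3) has a solution with $L_{uv}+\tau\le d_{uv}\le U_{uv}-\tau$ on all edges, where $\tau>0$. Let $R$ and $D$ be as in Thms. 6 and 9 for this solution. If*
$$K\ge\min\left\{\frac{36R^2}{\tau^2},\ \frac{64D^3}{\tau^3}\right\}\ln(9\Delta),$$
*then (1) has a solution in $\mathbb R^K$, and resampled descent finds one in polynomially many expected iterations.*

*Proof.* Apply Thm. 8 or Thm. 9 to the DGP instance with lengths $d_{uv}$. The resulting error is at most $\tau$. $\square$

Next is the local Johnson–Lindenstrauss lemma.

**Corollary 11.** *Let $G$ have maximum degree $\Delta$, let $p_v$, for $v\in V$, be Euclidean vectors of norm at most $1$, and let $0<\varepsilon\le1$. If $K\ge225\,\varepsilon^{-2}\ln(27\Delta)$, there are $z_v\in\mathbb R^K$ with*
$$|\langle z_u,z_v\rangle-\langle p_u,p_v\rangle|\le\varepsilon\qquad\text{whenever }uv\in E\text{ or }u=v .$$

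*Proof.* Create two vertices $v^+$ and $v^-$ for each $v$, placed at $p_v$ and $-p_v$. Join $v^+$ to $v^-$. For $uv\in E$, join both copies of $u$ to both copies of $v$. Prescribe the actual distances on these edges. The instance has $R=1$ and maximum degree at most $3\Delta$, so Thm. 6 gives a realization $x$ with error at most $2\varepsilon/5$.

All prescribed lengths are at most $2$, so their squares are reproduced within $2\varepsilon$. Put $z_v=(x_{v^+}-x_{v^-})/2$. Then
$$8\langle z_u,z_v\rangle=\|x_{u^+}-x_{v^-}\|^2+\|x_{u^-}-x_{v^+}\|^2-\|x_{u^+}-x_{v^+}\|^2-\|x_{u^-}-x_{v^-}\|^2 .$$
The same identity holds for the original points, and the claim follows. $\square$

Thm. 6 also turns topological obstructions to realizability into lower bounds on the degree.

**Corollary 12.** *Consider a triangulation of the unit sphere $S^K\subset\mathbb R^{K+1}$ by spherical simplices. Suppose that it is invariant under $v\mapsto-v$ and that adjacent vertices are at Euclidean distance at most $1/4$. Then its maximum degree $\Delta$ satisfies $9(\Delta+1)\ge e^{K/144}$.*

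*Proof.* Give each edge the interval $[0,1/4]$, and add the edges $\{v,-v\}$ with length $2$. The instance has $R=1$ and maximum degree $\Delta+1$. If the claim failed, Thm. 6 would give a realization $x$ in $\mathbb R^K$ with error less than $1/2$.

The vectors $z_v=x_v-x_{-v}$ then satisfy $z_{-v}=-z_v$ and $\|z_v\|>3/2$. They also satisfy $\|z_u-z_v\|<3/2$ when $u$ and $v$ share a simplex. So no convex combination of the vectors of a simplex vanishes. Extending $z$ over the simplices gives a continuous odd map $S^K\to\mathbb R^K\setminus\{0\}$, which contradicts the Borsuk–Ulam theorem. $\square$

## 5. Optimality and limits

The following lower bound is the encoding argument of Larsen and Nelson [5] (see also [6]), written for the LDE.

**Proposition 13.** *Let $\Delta$ be large enough, and let $\ln\Delta\le K\le\Delta^{1/5}$. There is a DGP instance with maximum degree at most $\Delta$, whose relaxation has a solution with $R=1$, such that every realization in $\mathbb R^K$ has*
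$$\mathrm{LDE}(x)\ge\frac1{160}\sqrt{\frac{\ln\Delta}K}.$$

*Proof.* Put
$$t=\lfloor\sqrt{\Delta/2}\rfloor,\qquad k=\lceil5K/\ln t\rceil,\qquad \varepsilon=\frac1{36\sqrt k}.$$
For large $\Delta$ we have $k\le\sqrt t$ and $k\le18K/\ln\Delta$. In particular, $\varepsilon$ exceeds the claimed bound.

Each sequence $J_1,\dots,J_{t^2}$ of $k$-subsets of $\{1,\dots,t\}$ defines an instance on a complete graph of degree $t+t^2\le\Delta$. Its points are the origin, the $t$ standard basis vectors of $\mathbb R^t$, and the vectors $\mathbf 1_{J_i}/\sqrt k$.

Suppose that each of these instances has a realization with error at most $\varepsilon$. Translate it so that the origin is mapped to $0$. Call $a_j$ and $b_i$ the images of the other two groups of points. Round each $a_j$ to a fixed $\varepsilon$-net of the ball of radius $2$, which has at most $(5/\varepsilon)^K$ points.

The numbers $\|a_j\|^2$, $\|b_i\|^2$ and $\|a_j-b_i\|^2$ are now within $6\varepsilon$ of their prescribed values. So the vector $(\sqrt k\langle a_j,b_i\rangle)_{j\le t}$ is within $9\varepsilon\sqrt k=1/4$ of $\mathbf 1_{J_i}$ in the maximum norm. It lies in a subspace of dimension at most $K$ determined by the rounded $a_j$.

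Points of this subspace which approximate different indicator vectors have norm at most $5/4$ and mutual distance at least $1/2$. By comparing volumes, there are at most $6^K$ of them. Counting the sequences gives
$$\binom tk^{t^2}\le(5/\varepsilon)^{Kt}\,6^{Kt^2}\le12^{Kt^2}.$$
Since $\binom tk\ge t^{k/2}$, we get $k\ln t\le2K\ln12<5K$. This contradicts the choice of $k$. $\square$

The additive error in Thm. 6 cannot be made relative. Replace each vertex of an arbitrary instance by a path of zero-length edges, and attach each original edge to its own path vertex. The maximum degree drops to $3$, yet a relative guarantee forces every path to collapse. The lower bounds for complete graphs therefore persist.

Our results are theoretical, and we report no experiments. They concern the spectral stress, and we claim nothing about descent on the usual least-squares stress. The bounds are informative only when $K$ is at least a multiple of $\ln\Delta$. In particular, they do not explain the experiments of [1] with $K=3$.

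Two questions remain open. Can the exponent $1/3$ in Thm. 9 be raised to the $1/2$ allowed by Prop. 13? And does plain gradient descent from $x'$ attain (2) in polynomially many iterations, without resampling?

## References

[1] L. Liberti, K. Vu, Barvinok's naive algorithm in Distance Geometry, *Operations Research Letters* 46 (2018) 476–481.

[2] A. Barvinok, Measure concentration in optimization, *Mathematical Programming* 79 (1997) 33–53.

[3] W. Johnson, J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, *Contemporary Mathematics* 26 (1984) 189–206.

[4] A. M.-C. So, Y. Ye, J. Zhang, A unified theorem on SDP rank reduction, *Mathematics of Operations Research* 33 (2008) 910–920.

[5] K. G. Larsen, J. Nelson, Optimality of the Johnson–Lindenstrauss lemma, in: *Proceedings of FOCS*, 2017.

[6] N. Alon, B. Klartag, Optimal compression of approximate inner products and dimension reduction, in: *Proceedings of FOCS*, 2017.

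[7] I. Abraham, Y. Bartal, O. Neiman, On low dimensional local embeddings, in: *Proceedings of SODA*, 2009.

[8] Y. Bartal, B. Recht, L. Schulman, Dimensionality reduction: beyond the Johnson–Lindenstrauss bound, in: *Proceedings of SODA*, 2011.

[9] L.-A. Gottlieb, R. Krauthgamer, A nonlinear approach to dimension reduction, *Discrete and Computational Geometry* 54 (2015) 291–315.

[10] G. Schechtman, A. Shraibman, Lower bounds for local versions of dimension reductions, *Discrete and Computational Geometry* 41 (2009) 273–283.

[11] N. Boumal, V. Voroninski, A. Bandeira, Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs, *Communications on Pure and Applied Mathematics* 73 (2020) 581–608.

[12] I. Waldspurger, A. Waters, Rank optimality for the Burer–Monteiro factorization, arXiv:1812.03046.

[13] C. Criscitiello, A. McRae, Q. Rebjock, N. Boumal, Sensor network localization has a benign landscape after low-dimensional relaxation, arXiv:2507.15662.

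[14] C. Criscitiello, Doubling the dimension yields a benign landscape for the squared-stress, arXiv:2608.16799.

[15] L. Yan, H. Zhao, One extra dimension suffices for the complete-graph squared-stress, arXiv:2610.06531.

[16] N. Tsikouras, C. Caramanis, C. Tzamos, Optimization can learn Johnson Lindenstrauss embeddings, in: *Proceedings of NeurIPS*, 2024.

[17] S. Mei, T. Misiakiewicz, A. Montanari, R. Oliveira, Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality, in: *Proceedings of COLT*, 2017.

[18] A. Naor, Y. Peres, O. Schramm, S. Sheffield, Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces, *Duke Mathematical Journal* 134 (2006) 165–197.

[19] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM Journal on Optimization* 16 (2005) 531–547.

[20] J. Lee, M. Simchowitz, M. Jordan, B. Recht, Gradient descent only converges to minimizers, in: *Proceedings of COLT*, 2016.

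[21] M. Shub, *Global Stability of Dynamical Systems*, Springer, New York, 1987.
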